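\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A short proof of the regret bound for\\ fair online allocation with paid data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fair online allocation when information on the protected attributes
has to be bought. Molina, Gast, Loiseau and Perchet showed that EXP3 combined
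with a dual descent has regret $\mathcal{O}(\sqrt T)$ in this setting. We give a
short, self-contained proof for the same algorithm, benchmark and assumptions.
It uses no convex conjugate, no KKT conditions and no imported regret theorem.
We also show that the published constants are too small on some instances. We
prove a corrected bound, at most twice the published one, for the published
parameters, and we recover the published bound after a small change of tuning.
\end{abstract}

\section{Introduction}

We study a decision maker who accepts or rejects $T$ users one after the other,
and who is charged at the end for the imbalance of the accepted population. An
advertiser distributing a job offer is a typical example. When the protected
attributes are visible, dual descent achieves regret $\mathcal{O}(\sqrt T)$
\cite{balseiro,celli}.

Molina, Gast, Loiseau and Perchet \cite{molina} treat the case where the
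attributes are hidden, and a signal about each user is bought from one of $K$
sources. Their main result \cite[Theorem~3.1]{molina} is an explicit
$\mathcal{O}(\sqrt T)$ regret bound. Their proof, the only one we know of,
compares both the algorithm and the benchmark with a sup--inf dual value. It
applies the Fenchel--Moreau theorem twice and quotes the regret theorems for
EXP3 and for online gradient descent. It also needs bounded dual iterates. These
come from the KKT conditions and a three-case study of the distance to an
enlarged convex hull of subgradients.

\paragraph{Our contribution.}
We prove the result from Jensen's inequality, the Cauchy--Schwarz inequality and
basic properties of conditional expectation. There are three simplifications.
\begin{itemize}
\item If a dual step increases the norm of the multiplier, then the new
multiplier is itself a feasible direction for the subproblem just solved.
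Testing this one direction bounds the iterates, without subgradients or
convexity of the penalty (Lemma~\ref{lem:bounded}).
\item We compare the algorithm with two averages of the oracle: its source
frequencies and its mean allocation (Lemma~\ref{lem:oracle}). The penalty terms
then cancel, so no dual problem or conjugate is needed.
\item What is left of the dual descent is a quadratic in a single vector. We
bound it by completing a square, so no optimal multiplier has to be produced.
\end{itemize}
The complete proof, including the analysis of EXP3, is in
Section~\ref{sec:proof}.

Our statement differs from the published one in its constants. This is
unavoidable, because the published inequality is false in two regimes
(Proposition~\ref{prop:false}). For the published parameters we prove it as
printed when the prices and the initial multiplier are moderate, and with two
explicit correction terms in general. After a small adjustment of the algorithm,
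it holds on every instance (Theorem~\ref{thm:main}(b) and
Section~\ref{sec:signed}).

\paragraph{Related work.}
The model and the algorithm are due to \cite{molina}. So is the idea of
optimizing over a ball to keep the multipliers bounded, and so is the division
of the regret into a bandit term, a descent term and a martingale term. That
analysis follows the Fenchel-duality approach to non-separable objectives
\cite{agrawal,jenatton,balseiro,celli}.

Our comparison step follows the drift-plus-penalty method instead. The closest
instance is by Neely \cite{neely09}, who studies two-stage decisions under a
convex function of time averages. He uses auxiliary variables in an enlarged box
and compares each round with a fixed randomized policy. His guarantees concern
long-run averages, with forced exploration. Controlling an accumulated violation
by a quadratic appears in \cite{neely14}, and the identity behind it is the
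usual one for gradient descent \cite{zinkevich}. Our EXP3 computation is the
standard one; see \cite{auer} and \cite[Chapter~11]{lattimore}. Among more
recent works, \cite{hu} couples two online learners for constrained two-stage
problems, and \cite{chiefari} bounds unprojected multipliers through a strictly
feasible baseline. Both deal with constraints rather than with the present
penalty.

\section{Preliminaries}

\subsection{Model and assumptions}

We work in the setting of \cite[Theorem~3.1]{molina}, which has no public
context. User $t\in[T]$ is a vector $(u_t,a_t,c_{t1},\dots,c_{tK})$, and users
are i.i.d. The utility satisfies $|u_t|\le\bar u$. The attribute $a_t$ lies in a
compact subset $\mathcal A$ of the Euclidean unit ball of $\R^d$. In round $t$
the decision maker picks a source $k_t\in[K]$, pays $p_{k_t}$, sees $c_{tk_t}$
and chooses $x_t\in\{0,1\}$. From a signal $c_{tk}$ she can compute
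\[
\tilde u_{tk}=\E[u_t\mid c_{tk}],\qquad \tilde a_{tk}=\E[a_t\mid c_{tk}].
\]
Her total utility is
\[
\mathcal U(\bm k,\bm x)=\sum_{t=1}^T(u_tx_t-p_{k_t})
-TR\Big(\frac1T\sum_{t=1}^Ta_tx_t\Big),
\]
where $R$ is convex and $L$-Lipschitz on
$\Delta=\operatorname{Conv}(\mathcal A\cup\{0\})$. We write
$D=\operatorname{Diam}(\Delta)\in(0,2]$ and $\bar p=\max_k|p_k|$.

\subsection{Benchmark and regret}

The oracle fixes a sequence of sources, and reads all $T$ purchased signals
before it allocates:
\[
\OPT=\max_{\bm k\in[K]^T}\E\Big[\max_{\bm x\in\{0,1\}^T}
\E[\mathcal U(\bm k,\bm x)\mid c_{1k_1},\dots,c_{Tk_T}]\Big].
\]
An algorithm that plays $(\bm k,\bm x)$ has regret
$\Reg=\OPT-\E[\mathcal U(\bm k,\bm x)]$.

\section{Algorithm and Regret Bounds}

\subsection{Overview of the algorithm}

For a multiplier $\lambda\in\R^d$, the virtual reward of source $k$ and its mean
are
\[
\varphi_{tk}(\lambda)=\max_{x\in\{0,1\}}
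x\big(\tilde u_{tk}-\ip{\lambda}{\tilde a_{tk}}\big)-p_k,
\qquad \Phi_k(\lambda)=\E[\varphi_{1k}(\lambda)].
\]
For $\delta\in\Delta$, let $\Delta_\delta\supseteq\Delta$ be the closed ball of
radius $D$ around $\delta$. Let $\bar R$ be any convex $L$-Lipschitz extension
of $R$ to the convex set $\bigcup_{\delta\in\Delta}\Delta_\delta$. One choice is
$\bar R(\gamma)=\min_{\delta\in\Delta}\{R(\delta)+L\norm{\gamma-\delta}\}$,
which is a minimum of $L$-Lipschitz functions and a partial minimum of a convex
function.

Algorithm~\ref{alg} is Algorithm~1 of \cite{molina}. We write it with the
estimated losses $\hat\ell_{tk}$ in place of the estimated rewards
$m-\hat\ell_{tk}$, which gives the same distributions $\pi_t$. Ties in the
choice of $\gamma_t$ are broken by any measurable rule.

\begin{algorithm}[ht]
\caption{The algorithm of Molina, Gast, Loiseau and Perchet}\label{alg}
\begin{algorithmic}
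\STATE \textbf{Input:} $\lambda_0,\eta,\rho,m$. Set $\lambda_1=\lambda_0$ and
$\pi_1=(1/K,\dots,1/K)$.
\FOR{$t\in[T]$}
\STATE Draw $k_t\sim\pi_t$ and read $c_{tk_t}$.
\STATE Set $x_t=\one[\tilde u_{tk_t}\ge\ip{\lambda_t}{\tilde a_{tk_t}}]$ and
$\delta_t=x_t\tilde a_{tk_t}$.
\STATE Set $\hat\ell_{tk}=\one[k=k_t]\,(m-\varphi_{tk}(\lambda_t))/\pi_{tk}$ and
$\pi_{t+1,k}\propto\pi_{tk}e^{-\rho\hat\ell_{tk}}$ for $k\in[K]$.
\STATE Pick $\gamma_t\in\argmax_{\gamma\in\Delta_{\delta_t}}
\{\ip{\lambda_t}{\gamma}-\bar R(\gamma)\}$.
\STATE Set $g_t=\gamma_t-\delta_t$ and $\lambda_{t+1}=\lambda_t-\eta g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret bound}

The published theorem takes $\lambda_0\in\partial R(0)$ and the parameters
\begin{equation}\label{eq:tuning}
\eta_\circ=\frac{L}{2D\sqrt T},\qquad
m_\circ=\bar u+L+\bar p+2\eta_\circ D,\qquad
\rho_\circ=\sqrt{\frac{\log K}{TKm_\circ^2}}.
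\end{equation}
It asserts that the regret is at most
\begin{align*}
B&=2\big((L+\bar u+\bar p)\sqrt{K\log K}+L\sqrt d+LD\big)\sqrt T
+2L\sqrt{K\log K}\\
&=2m_\circ\sqrt{TK\log K}+2L\sqrt{dT}+2LD\sqrt T.
\end{align*}
Of the initial multiplier we require only that
$\norm{\lambda_0}\le L$.\footnote{This covers every subgradient of $\bar R$ at
$0$, which is how the hypothesis is used in \cite{molina}. When $0$ lies on the
boundary of $\Delta$, adding arbitrary normal vectors to the subgradients would
rule out any sublinear bound: $K=1$, $L=0$, $\Delta=[0,1]$, $a_t=1$, $u_t=-1$
and $\lambda_0=-2$ give regret $T$.}

\begin{theorem}\label{thm:main}
If $\norm{\lambda_0}\le L$ and $m\ge\bar u+L+\eta D-\min_kp_k$, then
Algorithm~\ref{alg} with step sizes $\eta,\rho>0$ satisfies
\begin{equation}\label{eq:main}
\Reg\le\Big(\frac{\log K}{\rho}+\frac{\rho T}{2}\sum_{k=1}^K(m+p_k)^2\Big)
+\Big(\frac{(L+\norm{\lambda_0})^2}{2\eta}+\frac{\eta TD^2}{2}\Big)+L\sqrt T.
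\end{equation}
If $K=1$, the first bracket may be omitted and $\rho=0$ is allowed. If $L=0$ and
$\eta=0$, the second may be omitted. In particular:
\begin{itemize}
\item[(a)] With the published parameters \eqref{eq:tuning},
\[
\Reg\le B+\big(\bar p\sqrt{K\log K}+2D\norm{\lambda_0}\big)\sqrt T\le2B.
\]
If moreover $\bar p\le\frac25m_\circ$ and $\norm{\lambda_0}\le L/2$, then
$\Reg\le B$.
\item[(b)] With the same step sizes, $\lambda_0=0$ and $m=m_\circ-\bar p$, every
instance with nonnegative prices has $\Reg\le\frac34B$.
\end{itemize}
\end{theorem}

Neither correction term in (a) can be dropped.

\begin{proposition}\label{prop:false}
Run Algorithm~\ref{alg} with the parameters \eqref{eq:tuning}.
\begin{itemize}
\item[(i)] There are an instance with $\bar p=0$ and a
$\lambda_0\in\partial R(0)$ such that $B=6\sqrt T$ and
$\Reg\ge(6.48-o(1))\sqrt T$.
\item[(ii)] For every $C<3$ there is an instance with $R=0$ and $\lambda_0=0$
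such that $B=2\sqrt{TK\log K}>0$ and $\Reg\ge C\sqrt{TK\log K}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:false}, and Theorem~\ref{thm:main} does not
depend on it. The two examples correspond to two steps of
\cite[Appendix~E]{molina}. The gradient descent bound quoted there presumes a
start at the origin. Also, for losses in $[0,2m_\circ]$ and step size
$\rho_\circ$, the EXP3 constant is $3m_\circ$ rather than $2m_\circ$. Neither
point affects the order of the bound in any parameter.

\subsection{Proof of the regret bound}\label{sec:proof}

We use two lemmas. The first one keeps the losses fed to EXP3 nonnegative.

\begin{lemma}\label{lem:bounded}
If $\norm{\lambda_0}\le L$, then $\norm{\lambda_t}\le L+\eta D$ for all $t$.
\end{lemma}

\begin{proof}
By induction, it suffices to bound $v=\lambda_{t+1}$ when
$\norm v>\norm{\lambda_t}$. Since $\lambda_t=v+\eta g_t$, this forces
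$\ip{v}{g_t}<0$. Hence $\norm{g_t+\varepsilon v}\le\norm{g_t}\le D$ for small
$\varepsilon>0$, that is, $\gamma_t+\varepsilon v\in\Delta_{\delta_t}$. As
$\gamma_t$ is a maximizer,
\[
\varepsilon\ip{\lambda_t}{v}\le\bar R(\gamma_t+\varepsilon v)-\bar R(\gamma_t)
\le\varepsilon L\norm v.
\]
Therefore $\norm v^2=\ip{\lambda_t}{v}-\eta\ip{g_t}{v}\le(L+\eta D)\norm v$.
\end{proof}

The second one replaces the oracle by two deterministic averages.

\begin{lemma}\label{lem:oracle}
There are a probability vector $q$ on $[K]$ and a point $\gamma^*\in\Delta$ such
that
\[
\OPT/T\le\ip{q}{\Phi(\lambda)}+\ip{\lambda}{\gamma^*}-R(\gamma^*)
\qquad\text{for all }\lambda\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $(\bm k^*,\bm x^*)$ be the choices of the oracle. Let $q_k$ be the fraction
of rounds $s$ with $k_s^*=k$, and let $\gamma^*=\frac1T\sum_s\E[a_sx_s^*]$.
Given all the purchased signals, $x_s^*$ is fixed, and by independence
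$(u_s,a_s)$ has mean $(\tilde u_{sk_s^*},\tilde a_{sk_s^*})$. The definition of
$\varphi$ as a maximum thus gives
\[
\E[u_sx_s^*]-p_{k_s^*}\le\Phi_{k_s^*}(\lambda)+\ip{\lambda}{\E[a_sx_s^*]}.
\]
Average over $s$, and use Jensen's inequality
$\E[R(\frac1T\sum_sa_sx_s^*)]\ge R(\gamma^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_t$ be generated by the first $t$ users and by $k_1,\dots,k_t$. Then
$\lambda_t$ and $\pi_t$ are $\F_{t-1}$-measurable, and user $t$ is independent
of $(\F_{t-1},k_t)$. So, given $(\F_{t-1},k_t,c_{tk_t})$, the gain
$u_tx_t-p_{k_t}$ has mean
$\varphi_{tk_t}(\lambda_t)+\ip{\lambda_t}{\delta_t}$, and $a_tx_t$ has mean
$\delta_t$. Put
\[
G=\sum_tg_t,\qquad M=\sum_t(a_tx_t-\delta_t).
\]
We have three relations:
\begin{align*}
\OPT/T&\le\ip{q}{\Phi(\lambda_t)}+\ip{\lambda_t}{\gamma_t}-\bar R(\gamma_t),\\
\E[u_tx_t-p_{k_t}]
&=\E\big[\ip{\pi_t}{\Phi(\lambda_t)}+\ip{\lambda_t}{\delta_t}\big],\\
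TR\Big(\frac1T\sum_ta_tx_t\Big)&\le\sum_t\bar R(\gamma_t)+L\norm G+L\norm M.
\end{align*}
The first is Lemma~\ref{lem:oracle} at $\lambda_t$, together with the optimality
of $\gamma_t$ in a ball that contains $\gamma^*$. The second is the tower rule.
The third holds because $\bar R$ is $L$-Lipschitz and convex, and
$\sum_t(a_tx_t-\gamma_t)=M-G$. When we combine them, the terms
$\bar R(\gamma_t)$ cancel:
\begin{equation}\label{eq:split}
\Reg\le\E\Big[\sum_t\ip{q-\pi_t}{\Phi(\lambda_t)}\Big]
+\E\Big[\sum_t\ip{\lambda_t}{g_t}+L\norm G\Big]+L\,\E\norm M.
\end{equation}
We bound these three terms by the three terms of \eqref{eq:main}.

\medskip\noindent\emph{Bandit term.}
This term is zero if $K=1$. In general, Lemma~\ref{lem:bounded} and the
assumption on $m$ give $0\le m-\varphi_{tj}(\lambda_t)\le m+p_j$. Hence
$\hat\ell_{tj}\ge0$, and
\[
\E[\hat\ell_{tj}\mid\F_{t-1}]=m-\Phi_j(\lambda_t),\qquad
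\E[\pi_{tj}\hat\ell_{tj}^2\mid\F_{t-1}]\le(m+p_j)^2.
\]
Using $\log z\le z-1$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
\begin{align}
\E\log\frac{\pi_{t+1,k}}{\pi_{tk}}
&=\E\Big[-\rho\hat\ell_{tk}-\log\sum_j\pi_{tj}e^{-\rho\hat\ell_{tj}}\Big]
\nonumber\\
&\ge\rho\,\E\big[\Phi_k(\lambda_t)-\ip{\pi_t}{\Phi(\lambda_t)}\big]
-\frac{\rho^2}{2}\sum_j(m+p_j)^2.\label{eq:exp3}
\end{align}
Summed over $t$, the left side telescopes to at most $\log K$. Averaging over
$k\sim q$ and dividing by $\rho$ gives the first bracket of \eqref{eq:main}.

\medskip\noindent\emph{Descent term.}
This term is zero if $L=\eta=0$. In general,
$\lambda_t=\lambda_0-\eta\sum_{s<t}g_s$, so
\begin{align*}
\sum_t\ip{\lambda_t}{g_t}+L\norm G
&=\ip{\lambda_0}{G}+L\norm G-\frac\eta2\norm G^2+\frac\eta2\sum_t\norm{g_t}^2\\
&\le\frac{(L+\norm{\lambda_0})^2}{2\eta}+\frac{\eta TD^2}{2},
\end{align*}
by completing the square in $\norm G$.

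\medskip\noindent\emph{Martingale term.}
The summands of $M$ are martingale differences, hence orthogonal. Since
$\delta_t$ is a conditional mean of $a_tx_t$, each has second moment at most
$\E\norm{a_tx_t}^2\le1$. Thus $\E\norm M\le\sqrt T$, which proves
\eqref{eq:main}.

\medskip\noindent\emph{Substituting the parameters.}
For (a), let $s=\bar p/m_\circ$ and $\norm{\lambda_0}=rL$, with $r,s\in[0,1]$.
Since $1\le2\sqrt d-D/2$, the bound \eqref{eq:main} is at most
\[
\big(1+\tfrac12(1+s)^2\big)m_\circ\sqrt{TK\log K}
+\big((1+r)^2-\tfrac14\big)LD\sqrt T+2L\sqrt{dT}.
\]
The first two coefficients are at most $2+s$ and $2+2r$. Both are at most $2$
when $s\le2/5$ and $r\le1/2$. For (b), we have $0\le m+p_k\le m_\circ$, so
\eqref{eq:main} is at most
$\frac32m_\circ\sqrt{TK\log K}+\frac54LD\sqrt T+L\sqrt T\le\frac34B$.
\end{proof}

\section{Extensions}

\subsection{Prices of either sign}\label{sec:signed}

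Only part (b) of Theorem~\ref{thm:main} assumes nonnegative prices. To reach the
bound $B$ for arbitrary prices, keep the known price out of the importance
weighting. With $A=m_\circ-\bar p$, use the estimates
\[
\hat\ell_{tk}=\bar p+p_k
+\one[k=k_t]\,\frac{A-p_k-\varphi_{tk}(\lambda_t)}{\pi_{tk}},
\]
the step sizes $\eta_\circ,\rho_\circ$, and $\lambda_0=0$. The numerator lies in
$[0,A]$ by Lemma~\ref{lem:bounded}. So the estimates are nonnegative, with
conditional mean $m_\circ-\Phi_k(\lambda_t)$. For $K\ge2$ they satisfy
\[
\E\sum_k\pi_{tk}\hat\ell_{tk}^2\le4\bar p^2+4\bar pA+KA^2\le2Km_\circ^2.
\]
The computation \eqref{eq:exp3} then bounds the bandit term by
$2m_\circ\sqrt{TK\log K}$. The other two terms are bounded as in (b), so
$\Reg\le B$.

\subsection{General decision sets}

In \cite[Appendix~B]{molina}, a decision $x$ ranges over a compact set. It
yields a utility $f_t(x)\in[-\bar u,\bar u]$ and an attribute vector
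$a_t(x)\in\Delta$ of norm at most $1$. The virtual reward becomes
\[
\varphi_{tk}(\lambda)=\max_x\E[f_t(x)-\ip{\lambda}{a_t(x)}\mid c_{tk}]-p_k.
\]
The algorithm plays a maximizer $x_t$, and $\delta_t$ is the conditional mean of
$a_t(x_t)$.

Section~\ref{sec:proof} applies with $f_t(x)$ and $a_t(x)$ in place of $u_tx$
and $a_tx$. The one exception is the inequality $\varphi_{tk}\ge-p_k$, which
relied on the option of rejecting. Under \eqref{eq:tuning},
Lemma~\ref{lem:bounded} still gives $|\varphi_{tk}(\lambda_t)|\le m_\circ$.
Hence \eqref{eq:main} holds with $2m_\circ$ in place of $m+p_k$, and
\[
\Reg\le B+\big(m_\circ\sqrt{K\log K}+2D\norm{\lambda_0}\big)\sqrt T\le2B.
\]

\section{Conclusion}

The regret bound for fair allocation with paid data follows from the
decomposition \eqref{eq:split} and a one-direction test that bounds the
multipliers. Convexity of the penalty enters only through Jensen's inequality,
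once for the oracle and once for the algorithm. Since the parameters are free in
\eqref{eq:main}, the same proof gives both the corrected constants for the
published tuning and a tuning that meets the published bound.

\appendix

\section{The Published Constants --- proof of Proposition~\ref{prop:false}}
\label{app:false}

\subsection{A distant initial multiplier}

Take $K=d=1$, $p_1=0$, $\mathcal A=\{-1,1\}$ and $R=\bar R=|\cdot|$. Then $L=1$,
$D=2$, $\eta=1/(4\sqrt T)$ and $B=6\sqrt T$. Let $a_t=1$ and
$c_{t1}=u_t=1-w_t$, where $\Pr(w_t\le y)=(y/2)^9$ for $y\in[0,2]$. Start from
$\lambda_0=-0.9\in\partial R(0)$. The total utility is $-\sum_tw_tx_t$, so
$\OPT=0$ and $\Reg=\E\sum_tw_tx_t$.

Let $y_t=1-\lambda_t$, so that $y_1=1.9$ and $x_t=\one[w_t\le y_t]$. Let $\tau$
be the first time at which $y_t\le0.1$, or $\infty$ if there is none. For
$t<\tau$ we have, inductively, $|\lambda_t|<1$, hence $\gamma_t=0$ and
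$y_{t+1}=y_t-\eta x_t$. In these rounds,
\[
\E[x_t\mid\F_{t-1}]\ge20^{-9},\qquad
\E[w_tx_t\mid\F_{t-1}]=0.9\,\E[y_tx_t\mid\F_{t-1}],\qquad
y_tx_t\ge\frac{y_t^2-y_{t+1}^2}{2\eta}.
\]
Take $T$ large enough that $\eta\le0.1$. At most $1.9/\eta$ users are accepted
before time $\tau$. The first relation therefore gives
$20^{-9}\,T\Pr(\tau>T)\le1.9/\eta$, so $\Pr(\tau>T)\to0$. On $\{\tau\le T\}$ we
have $0\le y_\tau\le0.1$, and the other two relations give
\[
\Reg\ge0.9\cdot\frac{1.9^2-0.1^2}{2\eta}\,\Pr(\tau\le T)=(6.48-o(1))\sqrt T.
\]
This proves (i). To make both attributes occur, one can mix in a fixed
proportion of users with $(u_t,a_t)=(-2,-1)$. By Lemma~\ref{lem:bounded} they
are never accepted, and neither $B$ nor the conclusion changes.

\subsection{Large prices}

Fix $c\in(2,3)$ and $K\ge2$, and let $T\to\infty$. Take $R=0$, $u_t=0$,
$L=\bar u=0$ and $\lambda_0=0$. With $\rho=\sqrt{\log K/(TK)}$ and
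$\varepsilon=cK\rho$, set $p_1=1-\varepsilon$ and $p_k=1$ for $k\ge2$. For large
$T$ we have $m_\circ=1$, $\rho_\circ=\rho$ and $B=2\sqrt{TK\log K}$. The
multiplier stays at $0$. The algorithm is thus EXP3 on the constant losses
$\ell_1=2-\varepsilon$ and $\ell_k=2$ for $k\ge2$, and
\[
\Reg=\varepsilon\sum_t(1-y_t),\qquad\text{where }y_t=\E[\pi_{t1}].
\]
We show that $y_t$ stays small. All limits below are uniform in $t\le T$.

Summing \eqref{eq:exp3} gives
\[
\E\log(1/\pi_{tk})\le\log K+T(\rho\varepsilon+2K\rho^2)=(3+c)\log K.
\]
By Markov's inequality $\Pr(\pi_{tk}<\sqrt\rho)\to0$, so $\rho/\pi_{tk}\to0$ in
probability.

Fix $t$, write $\pi=\pi_t$, and let
$h_k=\pi_k(1-e^{-\rho\ell_k/\pi_k})\in[0,2\rho]$. If source $k$ is drawn, the
probability of source $1$ changes by $(\pi_1-\one[k=1])h_k/(1-h_k)$. Hence
\[
y_{t+1}-y_t=\E\Big[\pi_1\sum_kb_k-b_1\Big],\qquad
b_k=\frac{\pi_kh_k}{1-h_k}=\pi_kh_k+\pi_kh_k^2+\mathcal O(\rho^3).
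\]
By Taylor's formula, there are $\theta,\theta'\in[e^{-2\rho/\pi_k},1]$ with
\[
\pi_kh_k=\rho\ell_k\pi_k-\tfrac12\theta\rho^2\ell_k^2,\qquad
h_k=\theta'\rho\ell_k.
\]
Both $\theta$ and $\theta'$ tend to $1$ in mean, and $\ell_k\to2$. So
$b_k=\rho\ell_k\pi_k-2\rho^2+4\rho^2\pi_k$, up to an error whose mean absolute
value is $o(\rho^2)$. For large $T$ it follows that
\begin{align*}
y_{t+1}-y_t
&=\rho\varepsilon\,\E[\pi_1(1-\pi_1)]-2K\rho^2y_t+2\rho^2+o(\rho^2)\\
&\le\rho^2\big((c-2)Ky_t+3\big).
\end{align*}
Let $\beta=3/(c-2)$. In each round, $y_t+\beta/K$ grows by a factor of at most
$1+(c-2)K\rho^2$. Since $y_1=1/K$ and $K\rho^2T=\log K$, we obtain
$y_t\le(1+\beta)K^{c-3}$. Therefore
\[
\Reg\ge c\,\big(1-(1+\beta)K^{c-3}\big)\sqrt{TK\log K}.
\]
For example, $c=5/2$ and $K=2500$ give $\Reg\ge2.15\sqrt{TK\log K}>B$. Taking
$c>C$, then $K$ large, then $T$ large proves (ii). On these instances
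Theorem~\ref{thm:main}(a) reads $\Reg\le3\sqrt{TK\log K}$, so the coefficient of
its price correction is optimal. \qed

\end{document}
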